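# A Short Proof of the Inner Characterization of Error Bounds for Preimages of Fréchet Regular Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\phi$ be a $\mathcal C^1$ mapping between Banach spaces, and let $K$ be a closed set which is Fréchet regular at the images of the solutions of $\phi(x)\in K$ near a given solution. Azé proved that this system has a local error bound if and only if an inclusion of Abadie's type holds uniformly at nearby solutions, and that the solution set is then Fréchet regular. We give a short proof, valid for every subdifferential which satisfies the fuzzy Fermat rule and is contained in Clarke's. The residual is compared with a sublinear function, and each implication then takes one application of Ekeland's principle. No chain rule, no subdifferential of a distance function and no weak\* topology is needed.

**AMS classification numbers:** 49J52, 49J53, 90C31

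**Key-words:** Error bounds, Abadie's qualification condition, Fréchet regular sets, Ekeland's principle, multipliers.

## 1 Introduction and notations

The system $\phi(x)\in K$, with solution set $S$, has a local error bound at $\bar x\in S$ if $\sigma\,d_S(x)\le d_K(\phi(x))$ for some $\sigma>0$ and all $x$ near $\bar x$. Estimates of this kind go back to [8]. They can be characterized by conditions at points outside $S$, as in [3], or by inner conditions, which involve only points of $S$. Zheng and Ng obtained inner conditions in the convex [11], subsmooth [12, 13] and convex composite [14] settings. Azé [2, Theorem 3.2] gave an inner characterization for $\mathcal C^1$ mappings between Banach spaces and Fréchet regular sets $K$, and applied it to multipliers, multifunctions and composite functions. Our aim is a simpler proof of that result, which is Theorem 4.1 below.

The harder half is the necessity of the inner condition, together with the regularity of $S$. For Fréchet normals to $S$, short proofs of necessity are known (see [9, Proposition 4.1]), but the theorem covers Clarke normals in any Banach space. In [2], these are reached through exact penalization, the subdifferential regularity of $d_K$, Clarke's chain rule, a tangent cone formula from [4], and a closedness argument for the Fréchet normal cone of $S$.

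We replace this whole chain by one step. Ekeland's principle, applied to the residual of the *linearized* system, shows that this system inherits the error bound (Proposition 3.1). The inner condition and the regularity of $S$ then follow in a few lines.

The ingredients have the following antecedents.

- The passage of an error bound to a linearization is familiar in finite dimensions (see e.g. [7]). In Banach spaces, the closest result we know is [10, Theorem 4.1]. It assumes a first order contact property of $S$, which [10, Proposition 3.4] derives from the metric regularity of $\phi$. Here nothing is assumed on $S$ beyond the error bound.
- Our use of Ekeland's principle in Proposition 3.1 is the slope argument of [3]. It plays the role of the Banach–Schauder iteration in closed range results such as [10, Proposition 3.1].
- Estimate (2.2) is a composite form of an inequality found in [12] and in [2, Lemma 3.1].
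- The sufficiency proof follows the approximate projection method of [12, 13] (see [9, Lemma 2.1]) and [2, Lemma 3.2]. We only shorten it, by observing that the point of $S$ it produces need not be almost nearest.

Every step specific to the problem is proved below. We also make the constants precise: the best constants in the two conditions agree, but need not be attained together (Example 4.1).

We write $B_r(x)$ for an open ball, $B_*$ for the closed unit ball of a dual space, $d_C$ or $d(\cdot,C)$ for the distance to $C$, and $\iota_C$ for the indicator function. Let $C$ be a closed subset of a Banach space $X$ and let $a\in C$.

- The Clarke tangent cone $T^C_C(a)$ is the set of $u$ such that $t^{-1}d_C(w+tu)\to0$ as $t\downarrow0$ and $w\to a$ in $C$. It is a closed convex cone [5, Section 2.4]. Its polar is the Clarke normal cone $N^C_C(a)=\partial^C\iota_C(a)$.

- The Fréchet normal cone $N^F_C(a)$ is the set of $\xi\in X^*$ such that, for each $\varepsilon>0$, one has $\langle\xi,x-a\rangle\le\varepsilon\|x-a\|$ for all $x\in C$ near $a$. It is always contained in $N^C_C(a)$.

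- Following [2], $C$ is *Fréchet regular* at $a$ if $N^F_C(a)=N^C_C(a)$ and, for each $\varepsilon>0$, there is $r>0$ such that
$$\langle\xi,x-z\rangle\le\varepsilon\|x-z\|\quad\text{for all } x,z\in C\cap B_r(a),\ \xi\in N^F_C(z)\cap B_*. \tag{1.1}$$
The common cone is then written $N_C(a)$. This notion is a variant of the subsmoothness of [1].

- A *subdifferential operator* $\partial$ on $X$ acts on lower semicontinuous functions, agrees with the usual subdifferential on convex functions, and satisfies the fuzzy Fermat rule. We set $N^\partial_C=\partial\iota_C$, and need only the following case of the rule. If a convex Lipschitz function $h:X\to\mathbb R$ attains its minimum over $C$ at $z$, then there are $z_n\in C$, $y_n\in X$, $\xi_n$ and $\zeta_n$ with
$$z_n\to z,\quad y_n\to z,\quad \xi_n\in N^\partial_C(z_n),\quad \zeta_n\in\partial h(y_n),\quad \|\xi_n+\zeta_n\|_*\to0. \tag{1.2}$$

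Besides the Hahn–Banach theorem and the mean value inequality, we use Ekeland's principle [6] in this form. If $g\ge0$ is continuous on a complete metric space, $e_0$ is a point and $\lambda>0$, then some point $e$ satisfies $g(e)+\lambda d(e,e_0)\le g(e_0)$ and minimizes $g+\lambda d(\cdot,e)$.

## 2 Comparison with the linearized system

The following assumptions are in force throughout.

**(H)** $X$ and $Y$ are Banach spaces, $\Omega\subset X$ is open, and $\phi:\Omega\to Y$ is $\mathcal C^1$. The sets $K\subset Y$ and $S\subset X$ are closed, $S\cap\Omega=\phi^{-1}(K)$, and $K$ is Fréchet regular at $\phi(z)$ for every $z\in S\cap\Omega$.

This is the setting of [2, Theorem 3.2]. One takes for $S$ the closure of $\phi^{-1}(K)$, which adds no point of the domain of $\phi$, and then shrinks $\Omega$ around the reference point.

For $x\in\Omega$, $z\in S\cap\Omega$ and $u\in X$, put
$$f(x)=d_K(\phi(x)),\qquad p_z(u)=d\big(\phi'(z)u,\,T^C_K(\phi(z))\big),\qquad M(z)=\phi'(z)^*\big(N_K(\phi(z))\cap B_*\big).$$
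Thus $f$ is the residual of the system, and $p_z$ is the residual of its linearization at $z$. The function $p_z$ is nonnegative, continuous and sublinear.

**Lemma 2.1** *For $z\in S\cap\Omega$, we have*
$$M(z)=\{\xi\in X^*:\xi\le p_z\}\quad\text{and}\quad p_z(u)=\max_{\xi\in M(z)}\langle\xi,u\rangle. \tag{2.1}$$

**Proof.** Let $\ell=\phi'(z)$ and $T=T^C_K(\phi(z))$. A linear form on $Y$ is majorized by $d_T$ exactly when it has norm at most $1$ and is nonpositive on $T$, that is, when it lies in $N_K(\phi(z))\cap B_*$. Hence every element of $M(z)$ is majorized by $p_z$.

Conversely, if $\xi\le p_z$, then $\ell u\mapsto\langle\xi,u\rangle$ is a well defined linear form on $\ell(X)$, majorized by $d_T$. A Hahn–Banach extension $\eta\le d_T$ gives $\xi=\ell^*\eta\in M(z)$. The second formula holds because a continuous sublinear function is the maximum of the continuous linear forms below it. ■

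**Lemma 2.2** *Let $a\in S\cap\Omega$.*

*(a) For every $\varepsilon>0$ there is $\rho>0$ such that*
$$p_z(x-z)\le f(x)+\varepsilon\|x-z\|\quad\text{for all } x\in B_\rho(a),\ z\in S\cap B_\rho(a). \tag{2.2}$$

*(b) For every $u\in X$,*
$$\limsup_{t\downarrow0,\ S\ni w\to a}t^{-1}f(w+tu)\le p_a(u). \tag{2.3}$$

**Proof.** (a) Let $c$ be a Lipschitz constant of $\phi$ near $a$, and let $\delta=\varepsilon/(1+2c)$. Let $r$ be given by (1.1) for $K$ at $\phi(a)$, with $\delta$ in place of $\varepsilon$. Choose $\rho$ with $3c\rho<r$ such that, on $B_\rho(a)\subset\Omega$, the mapping $\phi$ is $c$-Lipschitz and
$$\|\phi(x)-\phi(z)-\phi'(z)(x-z)\|\le\delta\|x-z\|.$$
Take $x,z$ as in (2.2), $\eta\in N_K(\phi(z))\cap B_*$, and $k\in K$ with $\|\phi(x)-k\|\le\|\phi(x)-\phi(z)\|$. Then $k$ and $\phi(z)$ lie in $B_r(\phi(a))$, and $\|k-\phi(z)\|\le2c\|x-z\|$. Therefore
$$\langle\eta,\phi'(z)(x-z)\rangle\le\delta\|x-z\|+\langle\eta,\phi(x)-k\rangle+\langle\eta,k-\phi(z)\rangle\le\|\phi(x)-k\|+\varepsilon\|x-z\|.$$
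Since $\phi(z)\in K$, the infimum of $\|\phi(x)-k\|$ over these $k$ is $f(x)$. Maximizing over $\eta$ and using (2.1) gives (2.2).

(b) As $t\downarrow0$ and $w\to a$ in $S$, we have $\phi(w+tu)=\phi(w)+t\phi'(a)u+o(t)$, and $\phi(w)\to\phi(a)$ in $K$. So, for each $v\in T^C_K(\phi(a))$,
$$f(w+tu)\le d_K(\phi(w)+tv)+t\|\phi'(a)u-v\|+o(t)=t\|\phi'(a)u-v\|+o(t).$$
Divide by $t$, pass to the upper limit, and take the infimum over $v$. ■

## 3 Necessity of the inner condition

**Proposition 3.1 Linearization of an error bound.** *Assume (H), and suppose that $\sigma d_S\le f$ on an open set $U\subset\Omega$, with $\sigma>0$. Then, for every $a\in S\cap U$:*

*(a) $\sigma\,d(u,T^C_S(a))\le p_a(u)$ for all $u\in X$;*

*(b) $N^C_S(a)\cap\sigma B_*\subset M(a)$;*

*(c) $S$ is Fréchet regular at $a$.*

**Proof.** (a) Write $p=p_a$. The error bound and (2.3) give
$$\limsup_{t\downarrow0,\ S\ni w\to a}\sigma\,t^{-1}d_S(w+tv)\le p(v)\quad\text{for all } v\in X. \tag{3.1}$$
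Fix $u\in X$ and $\lambda\in(0,\sigma)$. By Ekeland's principle, there is a minimizer $v$ of $p+\lambda\|\cdot-v\|$ on $X$ such that $\lambda\|u-v\|\le p(u)$.

We claim that $p(v)=0$. By (3.1) with $w=a$, we can choose vectors $v_t$ with
$$a+tv_t\in S\quad\text{and}\quad\limsup_{t\downarrow0}\sigma\|v_t-v\|\le p(v).$$
In particular, $v_t$ stays bounded as $t\downarrow0$. For any $\varepsilon>0$, estimate (2.2) with $z=a$ and $x=a+tv_t$ gives $p(v_t)\le\varepsilon\|v_t\|$ for small $t$. Hence $p(v_t)\to0$, and the minimality of $v$ yields
$$p(v)\le\limsup_{t\downarrow0}\big(p(v_t)+\lambda\|v_t-v\|\big)\le\frac\lambda\sigma\,p(v).$$
This proves the claim.

Now (3.1) says that $v\in T^C_S(a)$. Thus $\lambda\,d(u,T^C_S(a))\le p(u)$, and we let $\lambda\uparrow\sigma$.

(b) If $\xi\in N^C_S(a)\cap\sigma B_*$, then $\langle\xi,u\rangle\le\sigma\,d(u,T^C_S(a))\le p_a(u)$ for all $u$. So $\xi\in M(a)$ by (2.1).

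(c) Given $\varepsilon>0$, take $B_\rho(a)\subset U$ on which (2.2) holds with $\sigma\varepsilon$ in place of $\varepsilon$. Let $x,z\in S\cap B_\rho(a)$ and $\xi\in N^C_S(z)\cap B_*$. By (b) at the point $z$,
$$\sigma\langle\xi,x-z\rangle\le p_z(x-z)\le\sigma\varepsilon\|x-z\|.$$
As $N^F_S(z)\subset N^C_S(z)$, this gives (1.1). The case $z=a$ gives $N^C_S(a)\subset N^F_S(a)$. ■

## 4 Inner characterization of the error bound

**Theorem 4.1** (Azé [2, Theorem 3.2]) *Assume (H), let $\bar x\in S\cap\Omega$, and let $\partial\subset\partial^C$ be a subdifferential operator on $X$. For $\tau>0$, consider the following properties.*

*$(a)_\tau$ There is a neighborhood $V\subset\Omega$ of $\bar x$ such that*
$$N^\partial_S(z)\cap\tau B_*\subset\phi'(z)^*\big(N_K(\phi(z))\cap B_*\big)\quad\text{for all } z\in S\cap V.$$

*$(b)_\tau$ For each $\sigma\in(0,\tau)$, there is an open neighborhood $U\subset\Omega$ of $\bar x$ such that*
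$$\sigma\,d_S(x)\le d_K(\phi(x))\quad\text{for all } x\in U.$$

*Then $(a)_\tau$ implies $(b)_\tau$, and $(b)_\tau$ implies $(a)_\sigma$ for every $\sigma\in(0,\tau)$. In particular, one property holds for some $\tau>0$ if and only if the other does, and the suprema of the admissible constants are equal. Moreover, $S$ is Fréchet regular at every point of $S\cap U$, for each $U$ as in $(b)_\tau$.*

**Proof.** Since $N^\partial_S\subset N^C_S$, Proposition 3.1 gives both $(b)_\tau\Rightarrow(a)_\sigma$, with $V=U$, and the regularity of $S$.

Assume $(a)_\tau$. Let $\sigma\in(0,\tau)$ and $\varepsilon=(\tau-\sigma)/4$. Choose $\rho>0$ such that $B_{2\rho}(\bar x)\subset V$ and (2.2) holds on $B_{2\rho}(\bar x)$. Fix $x\in B_\rho(\bar x)$.

Apply Ekeland's principle to $(\sigma+2\varepsilon)\|x-\cdot\|$ on $S$, starting from $\bar x$. We get a point $z\in S$ which satisfies $\|x-z\|\le\|x-\bar x\|$ and minimizes over $S$ the convex function
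$$h=(\sigma+2\varepsilon)\|x-\cdot\|+\varepsilon\|\cdot-z\|.$$
In particular, $z\in B_{2\rho}(\bar x)$. Take $z_n,y_n,\xi_n,\zeta_n$ as in (1.2).

The function $h$ is Lipschitz with constant $\sigma+3\varepsilon<\tau$, so $\|\zeta_n\|_*\le\sigma+3\varepsilon$ and $\|\xi_n\|_*\le\tau$ for large $n$. Thus $(a)_\tau$ gives $\xi_n\in M(z_n)$ for large $n$. By the convexity of $h$, then by (2.1) and (2.2),
$$h(y_n)-h(x)\le\langle\zeta_n,y_n-x\rangle=\langle\xi_n,x-z_n\rangle+o(1)\le f(x)+\varepsilon\|x-z_n\|+o(1). \tag{4.1}$$
The left-hand side tends to $h(z)-h(x)=(\sigma+\varepsilon)\|x-z\|$. Hence
$$f(x)\ge\sigma\|x-z\|\ge\sigma\,d_S(x),$$
which is $(b)_\tau$ with $U=B_\rho(\bar x)$. ■

**Remark 4.1** The inclusion $\partial^F\subset\partial$, which is assumed in [2], was not used. Nor did we need $N^\partial_S(z)$ to be a cone.

The equivalence in [2] must be read with $\tau$ existentially quantified on each side, as the next example shows.

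**Example 4.1** Property $(b)_\tau$ does not imply $(a)_\tau$. Take the Euclidean plane $X=\mathbb R^2$, $Y=\mathbb R$, $K=\{0\}$, $\bar x=0$ and $\phi(s,t)=t/(1+s^2)$. Then $S=\mathbb R\times\{0\}$ and $f(s,t)=d_S(s,t)/(1+s^2)$, so $(b)_1$ holds. However, for $s\neq0$, the vector $(0,1)$ belongs to $N^\partial_S(s,0)\cap B_*$ but not to
$$M(s,0)=\{0\}\times\big[-(1+s^2)^{-1},(1+s^2)^{-1}\big].$$
So $(a)_1$ fails.

## 5 Application to the existence of multipliers

The same argument yields the characterization of the Lagrange-Karush-Kuhn-Tucker property in [2, Theorem 4.1]. In this section only, we use three standard facts on the Clarke subdifferential [5, Propositions 2.1.2 and 2.2.7, and the corollary to Proposition 2.4.3]. If $g$ is $\kappa$-Lipschitz near $z$, then:

- $\partial^Cg(z)\subset\kappa B_*$;
- $\partial^Cg(z)$ is the usual subdifferential when $g$ is convex;
- $0\in\partial^Cg(z)+N^C_S(z)$ when $z$ is a local minimizer of $g$ on $S$.

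**Corollary 5.1** *Assume (H) and let $\bar x\in S\cap\Omega$. The following are equivalent.*

*(a) For some $\sigma>0$, we have $\sigma d_S\le f$ near $\bar x$.*

*(b) There are $\theta>0$ and a neighborhood $V\subset\Omega$ of $\bar x$ such that $0\in\partial^Cg(z)+\theta\kappa M(z)$ whenever $\kappa>0$, $z\in S\cap V$, and $g$ is $\kappa$-Lipschitz near $z$ with a local minimum on $S$ at $z$.*

**Proof.** (a) $\Rightarrow$ (b). Let $V$ be an open neighborhood of $\bar x$ on which the error bound holds. The set $-\partial^Cg(z)$ meets $N^C_S(z)\cap\kappa B_*$, which lies in $\sigma^{-1}\kappa M(z)$ by Proposition 3.1 (b). So $\theta=\sigma^{-1}$ works.

(b) $\Rightarrow$ (a). Put $\tau=\theta^{-1}$, and construct $z$ and $h$ as in the proof of Theorem 4.1. Property (b), with $g=h$ and $\kappa=\tau$, gives $\xi\in M(z)$ such that $-\xi\in\partial h(z)$. Then (4.1) holds with $y_n=z_n=z$ and $\xi_n=-\zeta_n=\xi$, and the conclusion follows as before. ■
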